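# Compactly epi-Lipschitz sets and systems of three Lipschitz equations

Claude

*Autonomous unpublished manuscript*

ABSTRACT. A closed subset of a Banach space is compactly epi-Lipschitz at a point exactly when it can be described near that point, with finitely many auxiliary real variables, by three Lipschitz equations satisfying the constraint qualification for the geometric approximate subdifferential. With seven auxiliary variables one formula serves for all such sets, and its multipliers give exactly the G-normal cone. In infinite dimensions one auxiliary variable suffices for the description. Two equations are not always enough.

*AMS subject classification:* 49J52, 46B20, 90C48.
*Key words and phrases:* compactly epi-Lipschitz set, constraint qualification, approximate subdifferential, Lipschitz quotient.

**0. Introduction.** Jourani and Thibault [12] established, under a constraint qualification, the estimate

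$$N_G\big(C\cap g^{-1}(D);x_0\big)\subset N_G(C;x_0)+\bigcup_{y^*\in N_G(D;g(x_0))}\partial_G(y^*\circ g)(x_0) \tag{0}$$

for Ioffe's G-normal cones to closed subsets of Banach spaces. They assume that $g$ is strongly compactly Lipschitzian and that $D$ is compactly epi-Lipschitz in the sense of Borwein and Strojwas [3]. The point of the second assumption is that it covers both the epi-Lipschitzian sets and all closed subsets of $\mathbb R^m$. We ask how much more it covers. Is there a compactly epi-Lipschitz constraint which cannot be rewritten as a qualified Lipschitz constraint with values in $\mathbb R^m$?

To make this precise, let $S$ be a closed subset of a Banach space $X$ and let $x_0\in S$. Consider a closed set $D\subset\mathbb R^m$ and a mapping $g:X\times\mathbb R^k\to\mathbb R^m$, Lipschitz near $z_0=(x_0,0)$, with $g(z_0)\in D$. We call $(g,D)$ a *finite description* of $S$ at $x_0$, with $k$ auxiliary variables, if

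(D1) $x\in S$ whenever $(x,u)$ is near $z_0$ and $g(x,u)\in D$;

(D2) for each neighbourhood $V$ of $0$ in $\mathbb R^k$ and each $x\in S$ close enough to $x_0$, there is $u\in V$ with $g(x,u)\in D$;

and if the qualification of [12] holds:

$$y\in N_G(D;g(z_0)),\quad 0\in\partial_G\langle y,g\rangle(z_0)\ \Longrightarrow\ y=0. \tag{R}$$

The difficulty lies in (R). The equation $d(x,S)=0$, for instance, never satisfies it.

Representations are known for two subclasses. Epi-Lipschitzian sets are given by one qualified Lipschitz inequality (Cornet and Czarnecki [5], Czarnecki and Gudovich [7], Czarnecki and Thibault [8]). Borwein, Lucet and Mordukhovich [2] showed that a closed convex set is compactly epi-Lipschitz exactly when it has interior points relative to a closed affine hull of finite codimension. This yields one inequality and as many equations as the codimension. For general sets, Ioffe [11] characterized the property by a compactness condition on normals and by a finite codimension condition. To our knowledge no representation by constraints has been given for them. We prove the following.

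THEOREM. *There is a Lipschitz mapping $Q:\mathbb R^6\times[0,\infty[\,\to\mathbb R^3$ such that, for every Banach space $X$ and every nonempty closed set $S\subset X$, the mapping*

$$g_S(x,w,v):=Q\big(w,\ d(x,S)+|v|\big),\qquad (x,w,v)\in X\times\mathbb R^6\times\mathbb R,$$

*vanishes exactly on $S\times\{0\}$, and for each $x_0\in S$ the following are equivalent:*

(i) *$S$ is compactly epi-Lipschitz at $x_0$;*

(ii) *$S$ has a finite description at $x_0$;*

(iii) *$(g_S,\{0\})$ satisfies* (R) *at $(x_0,0)$.*

*In that case $x^*\in N_G(S;x_0)$ if and only if $(x^*,0)\in\partial_G\langle y,g_S\rangle(x_0,0)$ for some $y\in\mathbb R^3$.*

Consequently the general form of (0) follows, by the Lipschitz chain rule, from its special case $D=\{0\}\subset\mathbb R^3$. For infinite dimensional $X$ we also obtain a description by three equations with a single auxiliary variable. Both numbers are optimal, in the following sense. A subspace of codimension three has no finite description with $m\le2$, whatever $D$ and $k$ may be. Some compactly epi-Lipschitz sets have no finite description with $k=0$ and $D$ convex.

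The mapping $Q$ is a Lipschitz quotient in the terminology of Bates, Johnson, Lindenstrauss, Preiss and Schechtman [1]. Such mappings are known to admit large fibres: Csörnyei [6] constructed one from $\mathbb R^3$ onto $\mathbb R^2$ which vanishes on a plane. Our construction rests on an explicit Lipschitz quotient from a cube onto a sphere. For open continuous mappings with such targets, see Walsh [14].

Section 1 contains the descriptions and the formula for the normal cone. Section 2 gives the lower bounds, and shows that no fixed number of equations works with the Clarke subdifferential. Section 3 treats calculus rules and functions.

**1. Descriptions of sets and of their G-normal cones.** The letters $X,Y,Z$ denote real Banach spaces, and $\mathbb B_X$ is the closed unit ball of $X$. Products carry the sum norm, $|\cdot|$ is the Euclidean norm, and $d_S=d(\cdot,S)$.

Let $\varphi:X\to\mathbb R$ be Lipschitz near $x_0$, and put $d^-\varphi(x;h)=\liminf_{t\downarrow0}t^{-1}[\varphi(x+th)-\varphi(x)]$. Then $\partial_G\varphi(x_0)$ is the approximate subdifferential of [9, 10]. Its definition through Dini $\varepsilon$-subdifferentials says that $x^*\in\partial_G\varphi(x_0)$ if and only if, for every finite dimensional subspace $L$ and every $\varepsilon>0$, some $x\in x_0+\varepsilon\mathbb B_X$ satisfies

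$$\langle x^*,h\rangle\le d^-\varphi(x;h)+\varepsilon\|h\|\qquad\text{for all }h\in L. \tag{1.1}$$

The cone $N_G(S;x_0)$ is the weak-star closure of its nucleus $\hat N_G(S;x_0)=\mathbb R_+\partial_Gd_S(x_0)$. In $\mathbb R^m$ both are the cone of limits of proximal normals.

We shall use the following chain rule.

THEOREM 1.1 ([12, Theorem 1.1]). *If $g:X\to Y$ is strongly compactly Lipschitzian at $x_0$ and $f:Y\to\mathbb R$ is Lipschitz near $g(x_0)$, then*

$$\partial_G(f\circ g)(x_0)\subset\bigcup_{y^*\in\partial_Gf(g(x_0))}\partial_G(y^*\circ g)(x_0).$$

Only two facts about this class of mappings are needed. It contains all Lipschitz mappings into finite dimensional spaces, and together with $g$ it contains $(x,u)\mapsto(g(x),u)$, $u\in\mathbb R^k$.

A set $S$ is *compactly epi-Lipschitz* at $x_0\in S$ if, for some $r>0$ and some compact set $H$,

$$S\cap(x_0+r\mathbb B_X)+tr\mathbb B_X\subset S-tH\qquad\text{for all }t\in\,]0,r]. \tag{1.2}$$

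The next two lemmas are versions of known facts: the finite codimension property of [11] and the usual regularity criterion (see [12, Theorem 1.2] and [13]). We prove them in the form we need.

LEMMA 1.2. *For a closed set $S\subset X$ and $x_0\in S$ the following are equivalent.*

(a) *$S$ is compactly epi-Lipschitz at $x_0$.*

(b) *There are a finite dimensional subspace $E$ and $K\ge1$ such that, for each $x$ near $x_0$, some $e\in E$ satisfies $x+e\in S$ and $\|e\|\le Kd_S(x)$.*

(c) *There are a finite dimensional subspace $E$ and $K\ge1$ such that, for each $x$ near $x_0$ and each $t\in[0,d_S(x)]$, some $e\in E$ satisfies $d_S(x+e)=t$ and $\|e\|\le K(d_S(x)-t)$.*

PROOF. Assume (1.2). Take a finite set $H_0$ with $H\subset H_0+(r/4)\mathbb B_X$, and put $E=\operatorname{span}H_0$ and $M=\max_{h\in H_0}\|h\|$. Let $x$ be near $x_0$ with $\delta:=d_S(x)>0$. Apply (1.2) with $t=2\delta/r$ to a point of $S$ within $2\delta$ of $x$. It gives $x+th\in S$ for some $h\in H$. Hence some $e\in tH_0$ satisfies

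$$d_S(x+e)\le\delta/2,\qquad \|e\|\le2M\delta/r.$$

Repeat this step. The total displacement is at most $4M\delta/r$, so the iterates stay near $x_0$ and converge to a point of $S\cap(x+E)$. This proves (b). Conversely, (b) gives (1.2) for small $r$ with $H=Kr\mathbb B_E$.

Assume (b), and let $\tau:=d_S(x)-t>0$. Choose $s_n\in S$ with $\|x-s_n\|\to d_S(x)$, and let $p_n\in[s_n,x]$ be at distance $\tau$ from $s_n$. By (b) there are $e_n\in K\tau\mathbb B_E$ with $p_n+e_n\in S$. Then $d_S(x+e_n)\le\|x-p_n\|\to t$. A cluster point $e$ of $(e_n)$ satisfies $d_S(x+e)\le t$, and shortening $e$ gives equality. Thus (c) holds. Finally, (b) is the case $t=0$ of (c). ∎

LEMMA 1.3. *Let $D\subset\mathbb R^m$ be closed and let $g:Z\to\mathbb R^m$ be Lipschitz near $z_0\in g^{-1}(D)$. Then* (R) *implies:*

(a) *there are a finite dimensional subspace $E\subset Z$ and $K\ge 1$ such that, for all $z$ near $z_0$ and $y$ near $0$, some $e\in E$ satisfies*

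$$g(z+e)-y\in D,\qquad \|e\|\le K\,d(g(z)-y,D).$$

*If $D=\{0\}$, both* (R) *and* (a) *are equivalent to:*

(b) *there are a finite dimensional subspace $E\subset Z$ and $c>0$ such that, for all $z$ near $z_0$ and all unit vectors $\nu$, some $h\in\mathbb B_E$ satisfies $d^-\langle\nu,g\rangle(z;h)\le-c$.*

PROOF. Let $\Sigma$ be the compact set of unit vectors in $N_G(D;g(z_0))$. By (R) and (1.1), each $\nu\in\Sigma$ has a finite dimensional subspace $L_\nu$ and a number $\varepsilon_\nu>0$ such that every $z$ near $z_0$ admits a unit vector $h\in L_\nu$ with $d^-\langle\nu,g\rangle(z;h)<-\varepsilon_\nu$. Since $g$ is Lipschitz, this persists with $\varepsilon_\nu/2$ for vectors close to $\nu$. Compactness gives a finite dimensional $E$, a number $c>0$ and an open set $W\supset\Sigma$ such that

$$\inf_{h\in\mathbb B_E}d^-\langle\nu,g\rangle(z;h)<-c\qquad\text{for }\nu\in W\text{ and }z\text{ near }z_0. \tag{1.3}$$

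If $a\notin D$ is close to $g(z_0)$ and $p$ is a nearest point to $a$ in $D$, then $(a-p)/|a-p|\in W$.

Fix a small $\rho>0$. Let $z$ and $y$ be so close to $z_0$ and $0$ that $\delta:=d(g(z)-y,D)<c\rho$. Let $e$ minimize

$$e\longmapsto d(g(z+e)-y,D)+c\|e\|$$

on $\rho\mathbb B_E$. Then $\|e\|\le\delta/c<\rho$. Suppose that $a:=g(z+e)-y\notin D$, and take $p$ as above and $\nu=(a-p)/|a-p|$. For $h\in\mathbb B_E$,

$$d(g(z+e+th)-y,D)\le|a-p|+\langle\nu,g(z+e+th)-g(z+e)\rangle+O(t^2).$$

By (1.3) this contradicts minimality. So (a) holds.

Now let $D=\{0\}$ and assume (a). For $z$ near $z_0$, a unit vector $\nu$ and small $t>0$, there is $e_t\in E$ with $g(z+e_t)=g(z)-t\nu$ and $0<\|e_t\|\le Kt$. Any cluster point $h$ of $e_t/\|e_t\|$ as $t\downarrow0$ satisfies (b) with $c=1/K$. Finally, (b) implies (R) by (1.1). ∎

PROPOSITION 1.4. *A closed set $S$ which has a finite description at $x_0$ is compactly epi-Lipschitz at $x_0$.*

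PROOF. Let $x$ be near $x_0$. Choose $s\in S$ with $\|x-s\|\le2d_S(x)$ and, by (D2), a small $u$ with $g(s,u)\in D$. Then $d(g(x,u),D)\le2\ell d_S(x)$, where $\ell$ is a Lipschitz constant of $g$. Lemma 1.3 gives $(e,e')\in E$, of norm at most $2K\ell d_S(x)$, with $g(x+e,u+e')\in D$. By (D1), $x+e\in S$. So Lemma 1.2(b) holds with the projection of $E$ into $X$. ∎

The converse requires a construction. A Lipschitz mapping $f:M\to N$ between metric spaces is a *Lipschitz quotient* if there is a *lifting constant* $K$ such that, for all $p\in M$ and $y\in N$, some $p'\in M$ satisfies

$$f(p')=y,\qquad d(p,p')\le K\,d(f(p),y).$$

This class is closed under composition. We identify $\mathbb S^3$ with the unit quaternions $a=a_0+a'$, where $a_0$ is real and $a'\in\mathbb R^3$ is imaginary. Multiplication by a unit quaternion is an isometry.

LEMMA 1.5. *There is a Lipschitz quotient $\omega:[-1,1]^6\to\mathbb S^3$ with $\omega(0)=1$.*

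PROOF. Put $\varepsilon=1/100$ and

$$C_\infty=\{a\in\mathbb S^3:\|a'\|_\infty\ge\varepsilon a_0\},\qquad C_1=\{b\in\mathbb S^3:\|b'\|_1\ge\varepsilon b_0\}.$$

These are the complements of a small cube and a small octahedron around $1$. Both contain every $c\in\mathbb S^3$ with $|c-1|\ge1/32$.

We first show that each of them is bi-Lipschitz equivalent to $[-1,1]^3$. The inverse stereographic projection $\sigma(z)=(|z|^2-1+2z)/(|z|^2+1)$ is bi-Lipschitz on bounded subsets of $\mathbb R^3$. For $j\in\{1,\infty\}$,

$$\sigma^{-1}(C_j)=\{s\nu:|\nu|=1,\ 0\le s\le R_j(\nu)\},\qquad R_j(\nu)=\varepsilon^{-1}\Big(\|\nu\|_j+\sqrt{\|\nu\|_j^2+\varepsilon^2}\Big).$$

This is the image of the cube under $s\nu\mapsto R_j(\nu)\|\nu\|_\infty\,s\nu$. That mapping and its inverse multiply a vector by a positive Lipschitz function of its direction, so both are Lipschitz.

Next we show that $(a,b)\mapsto\bar ab$ is a Lipschitz quotient from $C_\infty\times C_1$ onto $\mathbb S^3$. By subdividing a geodesic, it is enough to lift points $p\in\mathbb S^3$ with $\delta:=|p-\bar ab|\le1/256$.

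Choose a signed coordinate vector $\alpha$ with $\langle\alpha,a'\rangle=\|a'\|_\infty$, and $\beta\in\{-1,1\}^3$ with $\langle\beta,b'\rangle=\|b'\|_1$. The linear forms

$$\lambda(c)=\langle\alpha,c'\rangle-\varepsilon c_0,\qquad \mu(c)=\langle\beta,c'\rangle-\varepsilon c_0$$

have norm at most $2$, and $\lambda(a)\ge0$, $\mu(b)\ge0$. A unit quaternion with $\lambda\ge0$ lies in $C_\infty$, and one with $\mu\ge0$ lies in $C_1$.

Let the imaginary quaternion $v\in\{-1,1\}^3$ agree with $\alpha$ in the nonzero coordinate of $\alpha$, and with $\beta$ in the other two. Then $\lambda(v)=1$ and $\mu(v)\ge1$. As $|v|=\sqrt3$,

$$\lambda(vc)\ge\tfrac12,\qquad \mu(vc)\ge\tfrac12\qquad\text{whenever }|c-1|\le\tfrac18. \tag{1.4}$$

For $0\le t\le4\delta$ put $a(t)=e^{tv}a$ and $b(t)=e^{tv}ap$. Then $\overline{a(t)}\,b(t)=p$ and $|b(0)-b|=\delta$. The two paths stay within $8\delta\le1/32$ of $a$ and $b$ respectively.

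If $|b-1|\ge1/16$, then $|b(4\delta)-1|\ge1/32$. Otherwise (1.4) applies along the path, whose derivative is $vb(t)$, and gives

$$\mu(b(4\delta))\ge\mu(b)-2\delta+2\delta\ge0.$$

In both cases $b(4\delta)\in C_1$. In the same way $a(4\delta)\in C_\infty$. So $p$ has a preimage within $16\delta$ of $(a,b)$.

Composing gives a Lipschitz quotient from $[-1,1]^6$ onto $\mathbb S^3$. Multiplying it by a constant unit quaternion makes $\omega(0)=1$. ∎

LEMMA 1.6. *There are Lipschitz quotients*

$$Q:\mathbb R^6\times[0,\infty[\,\to\mathbb R^3,\qquad q:\mathbb R^{12}\times[0,\infty[\,\to\mathbb R^3$$

*with $|Q(w,t)|=\|w\|_\infty+t$ and $|q(w,t)|=t$.*

PROOF. The Hopf mapping $\eta(a)=ai\bar a$ is a Lipschitz quotient from $\mathbb S^3$ onto $\mathbb S^2$. Indeed, a rotation of angle $\theta$ taking $\eta(a)$ to $y$ is represented by a unit quaternion $c$ with $|c-1|\le\theta/2$, and $\eta(ca)=y$.

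Put $\|(w,t)\|=\|w\|_\infty+|t|$, and let $\Delta$ be the set of points of norm one with $t\ge0$. Since $(w,t)\mapsto w$ is bi-Lipschitz from $\Delta$ onto $[-1,1]^6$, the mapping $(w,t)\mapsto\eta(\omega(w))$ is a Lipschitz quotient from $\Delta$ onto $\mathbb S^2$. Let $K$ be its lifting constant and let $Q$ be its positively homogeneous extension. Then $Q$ is Lipschitz and $|Q(p)|=\|p\|$.

Let $p$ and $y$ be given, and put $\delta=|Q(p)-y|$. If $p=0$ or $y=0$, every preimage of $y$ is at distance $\delta$ from $p$. Otherwise $p_1=|y|p/\|p\|$ satisfies $\|p_1-p\|\le\delta$ and $|Q(p_1)-y|\le2\delta$. Hence $y$ has a preimage in $|y|\Delta$ within $2K\delta$ of $p_1$. So $Q$ is a Lipschitz quotient.

For $q$ we use two blocks of variables at alternate scales. Let $\tau:\mathbb R^6\to[-1,1]^6$ apply to each coordinate the $4$-periodic function equal to $s$ on $[-1,1]$ and to $2-s$ on $[1,3]$. It is a Lipschitz quotient. For $t>0$ put $\beta(t)=\min\{1,d(\log_2t,4\mathbb Z)\}$ and

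$$A(w,t)=\omega\big(\beta(t)\,\tau(16^{-n}w)\big)\qquad\text{if }16^n\le t\le16^{n+1},\ n\in\mathbb Z.$$

At the endpoints the formula gives $1$, so $A$ is well defined and continuous. On the $n$-th slab it is Lipschitz with constant $C16^{-n}$, where $C$ does not depend on $n$. Define

$$q(w_1,w_2,t)=t\,\eta\big(A(w_1,t)\,A(w_2,4t)\big),\qquad q(w_1,w_2,0)=0.$$

Then $|q|=t$, and $q$ is continuous. On the slabs $2^j\le t\le2^{j+1}$ it has a Lipschitz constant independent of $j$, so it is Lipschitz, say with constant $\ell$.

For every $t>0$, either $\beta(t)=1$ or $\beta(4t)=1$. The corresponding factor, as a function of its own block of variables, is then a Lipschitz quotient onto $\mathbb S^3$ with lifting constant at most a fixed multiple of $t$. Therefore $q(\cdot,t)$ is a Lipschitz quotient onto $t\mathbb S^2$, with a lifting constant $K'$ independent of $t$.

To lift $y$ from $(w,t)$, put $\delta=|q(w,t)-y|$. First replace $t$ by $|y|$, which is a change of at most $\delta$. Then move $w$ by at most $K'(1+\ell)\delta$. ∎

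From now on $g_S$ is the mapping of the introduction, built from this $Q$. We write $u=(w,v)\in\mathbb R^7$ and $\|u\|=\|w\|_\infty+|v|$, so that

$$|g_S(x,u)|=d_S(x)+\|u\|=d\big((x,u),S\times\{0\}\big). \tag{1.5}$$

Thus $g_S$ is a vector-valued counterpart of the signed distance function used in [8].

THEOREM 1.7. *Let $S\subset X$ be closed and $x_0\in S$. Then $S$ is compactly epi-Lipschitz at $x_0$ if and only if $(g_S,\{0\})$ satisfies* (R) *at $(x_0,0)$. This is also equivalent to the existence of a finite description of $S$ at $x_0$.*

PROOF. By (1.5), the pair $(g_S,\{0\})$ always satisfies (D1) and (D2). In view of Proposition 1.4, it remains to prove (R) when $S$ is compactly epi-Lipschitz at $x_0$.

Take $E$ and $K$ from Lemma 1.2(c), and put $\rho(x,v)=d_S(x)+|v|$. For $x$ near $x_0$, $v\in\mathbb R$ and $t\ge0$, there are $e\in E$ and $v'\in\mathbb R$ with

$$\rho(x+e,v')=t,\qquad \|e\|+|v'-v|\le K\,|t-\rho(x,v)|. \tag{1.6}$$

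Indeed, if $t\ge d_S(x)$, take $e=0$ and change the modulus of $v$ to $t-d_S(x)$, keeping its sign. If $t<d_S(x)$, take $v'=0$ and use Lemma 1.2(c).

Given $y\in\mathbb R^3$, lift it through $Q$ from $(w,\rho(x,v))$ to a point $(w',t)$, and then apply (1.6). This proves Lemma 1.3(a) for $g_S$ with the subspace $E\times\mathbb R^7$, and hence (R). ∎

REMARK. For an arbitrary nonempty closed set, (1.6) holds with $E=X$ and $K=2$: one moves towards an almost nearest point of $S$. So $g_S$ is always metrically regular. The compactly epi-Lipschitz property is exactly what allows (R) to detect this. ∎

THEOREM 1.8. *Let $X$ be infinite dimensional and let the closed set $S$ be compactly epi-Lipschitz at $x_0$. There is a Lipschitz mapping $g:X\times\mathbb R\to\mathbb R^3$ such that $|g(x,v)|=d_S(x)+|v|$ and $(g,\{0\})$ satisfies* (R) *at $(x_0,0)$.*

PROOF. Put $G(x,w,v)=q(w,d_S(x)+|v|)$, and let $\ell$ be a Lipschitz constant of $G$. The preceding proof applies with $q$ in place of $Q$. So $G$ satisfies Lemma 1.3(b) at $(x_0,0,0)$, with a subspace $E\times\mathbb R^{13}$ and a constant $c$.

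Choose a continuous linear surjection $P:X\to\mathbb R^{12}$ vanishing on $E$, and a linear right inverse $J$. Multiplying $P$ by a large number, we may assume that $\ell\|J\|\le c/2$. Set

$$g(x,v)=G\big(x,P(x-x_0),v\big).$$

Let $(x,v)$ be near $(x_0,0)$ and let $|\nu|=1$. Let $(e,w',v')$ be the direction given by Lemma 1.3(b) for $G$ at $(x,P(x-x_0),v)$, and put $h=(e+Jw',v')$. Since $P(e+Jw')=w'$,

$$d^-\langle\nu,g\rangle\big((x,v);h\big)\le-c+\ell\|Jw'\|\le-c/2.$$

These vectors $h$ lie in a bounded subset of the finite dimensional space $(E+J\mathbb R^{12})\times\mathbb R$. Lemma 1.3 now gives (R). ∎

We next show that passing from $S$ to $g_S$ neither adds nor loses normals.

THEOREM 1.9. *For every closed set $S\subset X$ and every $x_0\in S$,*

$$\hat N_G(S;x_0)=\big\{x^*:\ (x^*,0)\in\partial_G\langle y,g_S\rangle(x_0,0)\text{ for some }y\in\mathbb R^3\big\}. \tag{1.7}$$

*If $S$ is compactly epi-Lipschitz at $x_0$, this set is $N_G(S;x_0)$.*

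PROOF. Let $x^*\in\partial_Gd_S(x_0)$. By (1.5), and by (1.1) applied at points $(x,0)$, we have $(x^*,0)\in\partial_G|g_S|(x_0,0)$. Theorem 1.1 with $f=|\cdot|$ places $x^*$ in the right side of (1.7), which is a cone.

Conversely, let $(x^*,0)\in\partial_G\langle y,g_S\rangle(x_0,0)$. Apply Theorem 1.1 to the outer function $(w,t)\mapsto\langle y,Q(w,|t|)\rangle$ and the inner mapping $(x,w,v)\mapsto(w,d_S(x)+|v|)$. We obtain $w^*\in\mathbb R^6$ and $\lambda\in\mathbb R$ such that $(x^*,0)\in\partial_G\chi(x_0,0)$, where

$$\chi(x,w,v)=\lambda d_S(x)+\langle w^*,w\rangle+\lambda|v|.$$

If $\lambda<0$, then at every point the derivative of $\chi$ in one of the two unit directions of the $v$-axis equals $\lambda$. This contradicts (1.1), because $(x^*,0)$ vanishes on that axis. Hence $\lambda\ge0$. Using (1.1) with directions in $X$ now gives $x^*\in\lambda\,\partial_Gd_S(x_0)$. This proves (1.7).

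Suppose that $S$ is compactly epi-Lipschitz at $x_0$. Then $g_S$ satisfies Lemma 1.3(b), with a finite dimensional subspace $F$ and a constant $c$. Together with (1.1) this gives

$$c\,|y|\le\|z^*|_F\|\qquad\text{whenever }z^*\in\partial_G\langle y,g_S\rangle(x_0,0).$$

By (1.1), the set of these pairs $(y,z^*)$ is closed for the product of the norm and weak-star topologies. Along a weak-star convergent net in (1.7), the multipliers $y$ are eventually bounded, so they have a convergent subnet. Therefore the set (1.7) is weak-star closed. ∎

**2. The number of equations and of auxiliary variables.** Closed subspaces of finite codimension are compactly epi-Lipschitz, by Lemma 1.2. We show that they already rule out planar targets. The proof lifts a circle many times; lifting of curves is a standard device for Lipschitz quotients (see [1]).

PROPOSITION 2.1. *Let $m\le2$, let $D\subset\mathbb R^m$ be closed, and let $g:Z\to\mathbb R^m$ be Lipschitz near $z_0\in g^{-1}(D)$ and satisfy* (R). *Then no closed affine subspace of codimension at least three contains all the points of $g^{-1}(D)$ near $z_0$.*

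PROOF. Adding zero components to $g$ and factors $\mathbb R$ to $D$, we may take the target to be $\mathbb C$. Suppose that such a subspace $\Lambda$ exists, and let $z_0=0$. Restrict $g$ to a finite dimensional subspace which contains the space $E$ of Lemma 1.3(a), and in which the trace of $\Lambda$ still has codimension at least three. Give this subspace a Euclidean norm.

There are then an open ball $U$ about $0$ and $K\ge1$ such that $g$ is $K$-Lipschitz on $U$, and Lemma 1.3(a) holds with constant $K$ for $z\in U$ and small $y$. For $U$ small, the case $y=0$ gives

$$|g(z)-p|\ge d(z,\Lambda)/K\qquad(z\in U,\ p\in D). \tag{2.1}$$

Below, $c$ and $C$ denote positive constants depending only on $K$. Fix a small $\alpha\in\,]0,1]$, also depending only on $K$, and an integer $N\ge2$. Take $r>0$ so small that all the points and paths considered lie in $U$.

Lemma 1.3(a) gives successively points $\zeta_0,\dots,\zeta_N$ with

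$$p_j:=g(\zeta_j)-re^{ij\alpha}\in D,\qquad|\zeta_0|\le Kr,\qquad|\zeta_{j+1}-\zeta_j|\le K\alpha r.$$

Then $|p_{j+1}-p_j|\le(K^2+1)\alpha r$ and $|\zeta_j|\le R:=K(N+1)r$.

The set $U\setminus\Lambda$ is simply connected, so by (2.1) the function $g-p_j$ has a continuous argument $\theta_j$ on it. A ball with $\Lambda$ removed is connected, so $\theta_j$ extends continuously to $U\setminus g^{-1}(p_j)$.

Fix $\zeta\in\Lambda^\perp$ with $|\zeta|=R$. Join $\zeta_j$ to $\zeta$ by a path $\gamma_j$ in two parts. The first is a segment of length $R$, perpendicular to $\Lambda$ and directed away from it. At arc length $s$ along this segment,

$$|g-p_j|\ge\max\{r-Ks,\ s/K\}\ge c(r+s).$$

The second part has length at most $CR$ and stays at distance at least $R$ from $\Lambda$, so $|g-p_j|\ge R/K$ on it. Integrating $K/|g-p_j|$ along $\gamma_j$ gives

$$|\theta_j(\zeta_j)-\theta_j(\zeta)|\le C\log N. \tag{2.2}$$

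On $\gamma_j$ we have $|g-p_j|\ge cr$. For $\alpha$ small, the ratio $(g-p_{j+1})/(g-p_j)$ therefore stays within $1/2$ of $1$ on $\gamma_j$. Adding multiples of $2\pi$ to $\theta_1,\dots,\theta_N$ in turn, we may assume that $\theta_{j+1}-\theta_j$ is the principal argument of this ratio on $\gamma_j$. In particular

$$|\theta_{j+1}(\zeta_j)-\theta_j(\zeta_j)|\le\pi/6,\qquad|\theta_{j+1}(\zeta)-\theta_j(\zeta)|\le Cr/R\le C/N. \tag{2.3}$$

For $\alpha$ small we also have $|g-g(\zeta_{j+1})|\le r/2$ on $[\zeta_j,\zeta_{j+1}]$, whence $|\theta_{j+1}(\zeta_{j+1})-\theta_{j+1}(\zeta_j)|\le\pi/6$. So $\theta_{j+1}(\zeta_{j+1})-\theta_j(\zeta_j)$ has modulus at most $\pi/3$. It is congruent to $\alpha$ modulo $2\pi$, and hence equals $\alpha$. Summing and using (2.2) and (2.3), we get

$$N\alpha=\theta_N(\zeta_N)-\theta_0(\zeta_0)\le C\log N+C.$$

This is false for large $N$. ∎

The following lemma deals with inequalities and, more generally, with convex targets.

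LEMMA 2.2. *Let $(g,D)$ be as in Lemma* 1.3 *and satisfy* (R), *with $D$ convex. Let $\pi$ be the orthogonal projection onto $(D-D)^\perp$, and put $f=\pi(g-g(z_0))$. Then $(f,\{0\})$ satisfies* (R) *at all zeros of $f$ near $z_0$. Moreover, each $z\in g^{-1}(D)$ near $z_0$ is a limit of points of $g^{-1}(D)$ around which $g^{-1}(D)$ and $f^{-1}(0)$ coincide.*

PROOF. Since $(D-D)^\perp\subset N_G(D;g(z_0))$, the mapping $f$ satisfies (R) at $z_0$. By Lemma 1.3(b) it does so at nearby zeros.

Let $p$ lie in the relative interior of $D$, and apply Lemma 1.3(a) with $y=s(p-g(z))$, $s\downarrow0$. We get $z_s\to z$ and $a_s\in D$ with $a_s\to g(z)$ and

$$g(z_s)=a_s+y=(1-s)a_s+s\big(p+a_s-g(z)\big).$$

For small $s$ this point lies in the relative interior of $D$. Near $z_s$, the conditions $g\in D$ and $f=0$ are therefore equivalent. ∎

THEOREM 2.3. (a) *If $S$ is a closed subspace of codimension at least three, every finite description $(g,D)$ of $S$ at $0$ has $m\ge3$. If $D$ is convex, its affine hull has codimension at least three.*

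(b) *Every nonzero Banach space contains a closed set, compactly epi-Lipschitz at $0$, which has no finite description at $0$ with $k=0$ and $D$ convex.*

PROOF. (a) By (D1), the points of $g^{-1}(D)$ near $z_0$ lie in $S\times\mathbb R^k$. The first assertion follows from Proposition 2.1. For the second, apply that proposition to $f$ at one of the points supplied by Lemma 2.2.

(b) Let $\xi\in X^*$ have norm one, and put

$$F=\,]-\infty,0]\cup\{1/n:n\ge1\},\qquad S=\xi^{-1}(F).$$

Since $d_S=d_F\circ\xi$, Lemma 1.2(b) holds with any line $E$ not contained in $\ker\xi$.

Suppose that $S$ has a description of the stated kind, and take $f$ from Lemma 2.2. It vanishes on nonempty open sets arbitrarily close to $0$. By Lemma 1.3(b) this forces $(D-D)^\perp=\{0\}$, so $f$ is identically zero. Lemma 2.2 then says that every point of $S$ near $0$ is a limit of interior points of $S$. This fails on the hyperplanes $\xi=1/n$. ∎

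REMARK. Part (a) shows that no number of inequalities can replace the third equation. We do not know whether a nonconvex $D$ always allows $k=0$, and we do not claim that seven auxiliary variables is the least number for which (1.7) can hold. ∎

The situation is different for the Clarke subdifferential $\partial_c$ (see [4]), the other subdifferential treated in [12].

PROPOSITION 2.4. *Let $S$ be a closed subspace of finite codimension $n$. If a finite description $(g,\{0\})$ of $S$ at $0$ satisfies* (R) *with $\partial_c$ in place of $\partial_G$, then $m\ge n$.*

PROOF. For each unit vector $\nu$, the Clarke derivative $\langle\nu,g\rangle^\circ(0;h)$ is negative for some $h$. This derivative is continuous in $\nu$ and convex in $h$. A Lipschitz partition of unity therefore gives a Lipschitz mapping $h:\mathbb S^{m-1}\to X\times\mathbb R^k$ with $\langle\nu,g\rangle^\circ(0;h(\nu))<0$ for all $\nu$. Extend $h$ to $\mathbb R^m$ by positive homogeneity.

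The functions $\nu\mapsto t^{-1}\langle\nu,g(h(t\nu))\rangle$ are equi-Lipschitz, so for small $t>0$ they are negative on the whole sphere. Fix such a $t$, small enough for (D1) to apply below. For $x$ near $0$ we still have

$$\big\langle y,\,g\big((x,0)+h(y)\big)\big\rangle<0\qquad\text{when }|y|=t.$$

By Brouwer's theorem, $g((x,0)+h(y))=0$ for some $y$ with $|y|\le t$. By (D1), $x+h_X(y)\in S$, where $h_X$ is the first component of $h$. Thus a Lipschitz image of an $m$-dimensional ball covers a neighbourhood of $0$ in $X/S$, which requires $m\ge n$. ∎

**3. Subdifferential calculus.** We return to estimate (0). The qualification under which it is proved in [12, Theorem 1.10] is

$$y^*\in N_G(D;g(x_0)),\quad0\in\partial_G(y^*\circ g)(x_0)+N_G(C;x_0)\ \Longrightarrow\ y^*=0. \tag{R$'$}$$

The next result reduces that theorem to the case of three equations.

THEOREM 3.1. *Let $C\subset X$ and $D\subset Y$ be closed, let $g:X\to Y$ be strongly compactly Lipschitzian at $x_0\in C\cap g^{-1}(D)$, and let $D$ be compactly epi-Lipschitz at $y_0=g(x_0)$. Put*

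$$\tilde C=C\times\mathbb R^7,\qquad \tilde g(x,u)=g_D(g(x),u)\in\mathbb R^3.$$

(a) *If $(C,g,D)$ satisfies* (R′) *at $x_0$, then $(\tilde C,\tilde g,\{0\})$ satisfies* (R′) *at $(x_0,0)$.*

(b) *If* (0) *holds for $(\tilde C,\tilde g,\{0\})$ at $(x_0,0)$, then it holds for $(C,g,D)$ at $x_0$.*

PROOF. Put $A=C\cap g^{-1}(D)$, so that $\tilde C\cap\tilde g^{-1}(0)=A\times\{0\}$. Applying (1.1) to the distance functions gives

$$N_G\big(\tilde C;(x_0,0)\big)=N_G(C;x_0)\times\{0\},\qquad N_G(A;x_0)\times\{0\}\subset N_G\big(A\times\{0\};(x_0,0)\big). \tag{3.1}$$

Suppose that $\nu\in\mathbb R^3$ and $(x_1^*,0)\in\partial_G\langle\nu,\tilde g\rangle(x_0,0)$. Apply Theorem 1.1 with the inner mapping $(x,u)\mapsto(g(x),u)$, and separate the variables by (1.1). We obtain $y^*\in Y^*$ with

$$x_1^*\in\partial_G(y^*\circ g)(x_0),\qquad (y^*,0)\in\partial_G\langle\nu,g_D\rangle(y_0,0). \tag{3.2}$$

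By Theorem 1.9, $y^*\in N_G(D;y_0)$.

(a) By (3.1), we have to consider the case $-x_1^*\in N_G(C;x_0)$. Then (R′) gives $y^*=0$. The second relation in (3.2) and Theorem 1.7 give $\nu=0$.

(b) Let $x^*\in N_G(A;x_0)$. By the hypothesis and (3.1), we can write $x^*=x_1^*+x_2^*$ with $x_2^*\in N_G(C;x_0)$ and $(x_1^*,0)\in\partial_G\langle\nu,\tilde g\rangle(x_0,0)$ for some $\nu$. Then (3.2) is the required decomposition. ∎

The sum and chain rules of [12, Theorem 2.1] are derived there from (0), so they too rest on the case of three equations. The functions to which they apply can be described in the same terms. A function is compactly epi-Lipschitz at $x_0$ when its epigraph has this property at $(x_0,f(x_0))$. Applying Theorems 1.7 and 1.9 to the epigraph gives our last statement.

COROLLARY 3.2. *Let $f:X\to\mathbb R\cup\{+\infty\}$ be lower semicontinuous and finite at $x_0$. Put $g=g_{\operatorname{epi}f}$ and $z_0=(x_0,f(x_0),0)$. Then $f$ is the value function of a program with eight real variables and three Lipschitz equality constraints:*

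$$f(x)=\inf\{r:\ (r,u)\in\mathbb R\times\mathbb R^7,\ g(x,r,u)=0\}.$$

*The function $f$ is compactly epi-Lipschitz at $x_0$ if and only if these constraints, as functions of $(x,r,u)$, satisfy* (R) *at $z_0$. In that case*

$$\partial_Gf(x_0)=\bigcup_{y\in\mathbb R^3}\big\{x^*:(x^*,-1,0)\in\partial_G\langle y,g\rangle(z_0)\big\},$$

*and the same formula with $0$ in place of $-1$ gives $\partial_G^\infty f(x_0)$.* ∎
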